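# Exact Step Size Ranges for Split Algorithms That Apply a Strict Pseudo-Contraction after a Resolvent

Claude

*Autonomous unpublished manuscript*

**Abstract :** We study the step $x\mapsto x+\mu A^*(TJAx-Ax)$ in Hilbert spaces, where a $\kappa$-strict pseudo-contraction $T$, $0<\kappa<1$, follows a resolvent $J$. Known composition rules give convergence for $\kappa<1/2$ and $\mu\|A\|^2<(1-2\kappa)/(1-\kappa)$. When $J$ is a proximal mapping, we determine exactly the parameters for which the iteration converges weakly on all solvable problems. For the projected iteration they are $\kappa\le1/2$ and $\mu\|A\|^2<1-\kappa$. For the unprojected iteration with $AA^*\ge\varrho\|A\|^2I$, $\varrho>0$, a valid step size exists if and only if $\kappa<(1+\varrho)/2$. We also find the exact step size range of a linesearch algorithm for split equilibrium problems, with constant parameters and a 3-cyclically monotone second bifunction.

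**Keywords :** split equilibrium problem; strict pseudo-contraction; proximal mapping; linesearch rule; sharp step size.

**2010 Mathematics Subject Classification :** 47H09; 47H10; 47J25.

## 1 Introduction

Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces, let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty, closed and convex, and let $A:\mathcal H_1\to\mathcal H_2$ be a nonzero bounded linear operator. The split feasibility problem of Censor and Elfving [1] asks for a point of $C$ whose image lies in $Q$. Byrne [2] solved it by the iteration
$$x^{k+1}=P_C\big(x^k+\mu A^*(P_QAx^k-Ax^k)\big).$$
Moudafi [3] showed that $P_Q$ may be replaced by a $\kappa$-strict pseudo-contraction if $\mu\|A\|^2<1-\kappa$.

For a bifunction $f$, write $S_{\rm EP}(C,f)=\{x\in C: f(x,y)\ge0\ \forall y\in C\}$. Dinh *et al.* [4] gave linesearch algorithms for split equilibrium problems with nonexpansive fixed point constraints. In 2017, Rattanaseeha, Wangkeeree and Wangkeeree [5] allowed finitely many strict pseudo-contractions $S_i$ and $T_j$. They sought a point of
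$$\Omega=\Big\{x\in S_{\rm EP}(C,f)\cap\bigcap_i{\rm Fix}(S_i):\ Ax\in S_{\rm EP}(Q,G)\cap\bigcap_j{\rm Fix}(T_j)\Big\},\tag{1.1}$$
where $G=g+h$ in their notation. Their algorithm relaxes the $S_i$ by a Mann step. The $T_j$ enter without relaxation, through
$$v\mapsto v+\mu A^*(TJAv-Av).\tag{1.2}$$
Here $J$ is the resolvent of $G$, and $T$ is a convex combination of the $T_j$, with pseudo-contraction constant $\kappa$. This raises a question: *for exactly which $\kappa$, $\mu$ and $A$ does an algorithm built on (1.2) converge?*

The range claimed in [5, Theorem 3.2] is too large. The proof discards a positive term of its inequality (3.7), and Remark 3.9 below gives a counterexample. The best sufficient condition we know comes from the composition rules of Bartz, Dao and Phan [6] and Cegielski [7]. For $\kappa<1/2$ they show that $TJ$ is a $\kappa/(1-\kappa)$-strict pseudo-contraction. With $s=\mu\|A\|^2$, Moudafi's theorem then gives convergence for
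$$\kappa<\frac12,\qquad s<\frac{1-2\kappa}{1-\kappa}.\tag{1.3}$$
The constant $\kappa/(1-\kappa)$ is optimal even when $J$ is the projection onto a line [7, Theorem 3.6(ii) and its proof].

In this paper we show that convergence persists well beyond (1.3), and we find where it stops. Let $0<\kappa<1$. In items 1–3, $J$ is a proximal mapping, and (1.2) is followed by a strongly quasi-nonexpansive mapping $U$ with $I-U$ demiclosed at $0$. Theorems 3.2 and 3.3 characterize weak convergence on all solvable problems in terms of $\kappa$, the constant of $U$, and the spectral bounds of $\mu AA^*$.

1. For $U=P_C$, with $A$ and $C$ arbitrary, the exact range is $\kappa\le1/2$, $s<1-\kappa$. At $\kappa=0.49$ this raises the bound on $s$ from about $0.039$ to $0.51$.
2. For $U=I$ and $AA^*\ge\varrho\|A\|^2I$ with $\varrho>0$, a valid step size exists if and only if $\kappa<(1+\varrho)/2$. Thus the conditioning of $A$ decides which mappings $T$ can be handled.
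3. For $\kappa>1/2$ and suitable classes of $U$, small steps can fail while larger steps always converge.
4. Consider the linesearch algorithm of [5] with constant parameters, 3-cyclically monotone $G$, and $L$-strict pseudo-contractions $S_i$. Under the assumptions of Section 3.2, its exact range is
$$s<1-\kappa,\qquad s\le\Big(1+\frac1\omega\Big)\frac{1-2\kappa}{1-\kappa},\qquad\text{where }\ \omega=\frac\gamma{2-\gamma}+\frac{1-\beta}{\beta-L}.\tag{1.4}$$
Here $\gamma$ is the relaxation of the linesearch step and $\beta$ is the Mann weight.

Our proofs replace Fejér monotonicity by an energy that, in the proximal case, *subtracts* a Moreau envelope from the squared distance. Energies containing a potential go back to the Lur'e–Popov functions of control theory [8]. The closest uses in splitting that we know are by Abbas and Attouch [9] and by Nilsson, Åkerman and Giselsson [10]. The former treat a continuous-time backward–forward system with arbitrary proximal parameter. The latter show that a subdifferential enlarges the convergence region of Douglas–Rachford splitting. Neither convergence analysis involves the operator $A$ or the mapping $U$.

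## 2 Preliminaries

A mapping $T:Q\to Q$ is a *$\kappa$-strict pseudo-contraction*, $0\le\kappa<1$, if
$$2\langle (I-T)x-(I-T)y,\,x-y\rangle\ge(1-\kappa)\|(I-T)x-(I-T)y\|^2\qquad\forall x,y\in Q.\tag{2.1}$$
This is equivalent to the usual definition. For such $T$, the mapping $I-T$ is demiclosed at $0$ [11]: if $x^k\rightharpoonup x$ and $x^k-Tx^k\to0$, then $Tx=x$.

We write $\bar T_k=\sum_j\eta'_{k,j}T_j$ and $\bar S_k=\sum_i\eta_{k,i}S_i$. The weights always sum to $1$ and are bounded below by a positive constant.

**Lemma 2.1.** *Let the $T_j$ be $\kappa$-strict pseudo-contractions with a common fixed point $a$. Then for $w\in Q$,*
$$2\langle w-\bar T_kw,w-a\rangle\ge(1-\kappa)\|w-\bar T_kw\|^2.$$
*If $\{w^k\}\subset Q$ is bounded and $w^k-\bar T_kw^k\to0$, then its weak cluster points lie in $\bigcap_j{\rm Fix}(T_j)$.*

*Proof.* By (2.1), the left side is at least $(1-\kappa)\sum_j\eta'_{k,j}\|w-T_jw\|^2$. Convexity of $\|\cdot\|^2$ gives the first claim. The same bound gives $w^k-T_jw^k\to0$ for each $j$, and demiclosedness applies. $\square$

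**Lemma 2.2** (Opial; see [12]). *Let $\Omega\ne\emptyset$. If $\lim\|x^k-x^*\|$ exists for every $x^*\in\Omega$ and all weak cluster points of $\{x^k\}$ lie in $\Omega$, then $\{x^k\}$ converges weakly to a point of $\Omega$.*

**Assumption I :** The bifunction $f:\mathcal H_1\times\mathcal H_1\to\mathbb R$ is jointly weakly sequentially continuous, $f(x,x)=0$, and $f(x,\cdot)$ is convex. It is pseudomonotone on $C$: for $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

**Assumption II :** The bifunction $G:Q\times Q\to\mathbb R$ satisfies, for all $x,y,z\in Q$:

- (B1) $G(x,x)=0$;
- (B2) $G(x,y)+G(y,z)+G(z,x)\le0$ (3-cyclic monotonicity);
- (B3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
- (B4) $G(x,\cdot)$ is convex and lower semicontinuous.

Taking $z=x$ in (B2) shows that $G$ is monotone. Assumption II holds for $G(x,y)=\varphi(y)-\varphi(x)$ with $\varphi$ convex and lower semicontinuous. It also holds for some bifunctions without a potential, such as $\langle Bx,y-x\rangle$ with $B$ a plane rotation through an angle in $(0,\pi/3]$ [13].

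We use two facts from [14, 15]. First, for $\alpha>0$ and $y\in\mathcal H_2$ there is a unique $w=T^G_\alpha y\in Q$ with
$$\alpha G(w,v)\ge\langle y-w,v-w\rangle\qquad\forall v\in Q.\tag{2.2}$$
Second, a point $w\in Q$ with $G(v,w)\le0$ for all $v\in Q$ belongs to $S_{\rm EP}(Q,G)$.

**Assumption III** (with constant $b>0$) **:** We have $\inf_k\alpha_k>0$, and one of the following holds.

- (P) $J_k={\rm prox}_{\alpha_k\varphi}$, where $\varphi$ is proper, convex and lower semicontinuous with ${\rm dom}\,\varphi\subset Q$, and $\{\alpha_k\}$ is nondecreasing. We put $E={\rm argmin}\,\varphi$.
- (M) $J_k=T^G_{\alpha_k}$, where $G$ satisfies Assumption II, and $b\alpha_k\le\alpha_{k+1}$ for all $k$. We put $E=S_{\rm EP}(Q,G)$.

Case (P) places no restriction on $b$.

**Lemma 2.3.** *Let Assumption III hold and let $a\in E$. For a sequence $\{y^k\}\subset\mathcal H_2$ put $w^k=J_ky^k$, $n^k=y^k-w^k$ and $\pi_k=\langle n^k,w^k-a\rangle$. Then $\pi_k\ge0$, and there are numbers $\phi_k\in[0,\max\{1,b\}\pi_k]$ with*
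$$b\langle n^k,w^{k+1}-w^k\rangle\le\phi_{k+1}-\phi_k+\pi_k.\tag{2.3}$$
*If $\{w^k\}$ is bounded and $n^k\to0$, then its weak cluster points lie in $E$.*

*Proof.* **Case (P).** Normalize $\min\varphi=0$. Since $n^k\in\alpha_k\partial\varphi(w^k)$, we have $0\le\alpha_k\varphi(w^k)\le\pi_k$ and
$$\langle n^k,w^{k+1}-w^k\rangle\le\alpha_k\varphi(w^{k+1})-\alpha_k\varphi(w^k)\le\alpha_{k+1}\varphi(w^{k+1})-\alpha_k\varphi(w^k).$$
Take $\phi_k=b\alpha_k\varphi(w^k)$. The last claim follows from $\varphi(w^k)\le\pi_k/\alpha_k\to0$ and weak lower semicontinuity.

**Case (M).** By (2.2), $\pi_k\ge-\alpha_kG(w^k,a)\ge\alpha_kG(a,w^k)\ge0$. By (2.2) and (B2),
$$\langle n^k,w^{k+1}-w^k\rangle\le\alpha_kG(w^k,w^{k+1})\le-\alpha_k\big[G(w^{k+1},a)+G(a,w^k)\big]\le\frac{\alpha_k}{\alpha_{k+1}}\pi_{k+1}.$$
Take $\phi_k=\pi_k$. For the last claim, $G(v,w^k)\le\alpha_k^{-1}\langle n^k,w^k-v\rangle\to0$ for each $v\in Q$. By (B4), each weak cluster point $w$ satisfies $G(v,w)\le0$. $\square$

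## 3 Main Results

From now on $0<\kappa<1$, $q=1-\kappa$, the $T_j:Q\to Q$ are $\kappa$-strict pseudo-contractions, and $D=E\cap\bigcap_j{\rm Fix}(T_j)$. Expansion of the inner products gives an identity that we use repeatedly. If $y=w+n$ and $R=n+F$, then
$$2\langle y,R\rangle=2\langle n,w\rangle+\big[2\langle F,w\rangle-q\|F\|^2\big]+q\|R\|^2+2\kappa\langle R,n\rangle+q\|n\|^2.\tag{3.1}$$

### 3.1 A Split Fixed Point Algorithm

Let $\nu\ge0$. We say that $U:\mathcal H_1\to\mathcal H_1$ is of *class $\nu$* if $I-U$ is demiclosed at $0$ and, for all $z$ and all $x^*\in{\rm Fix}(U)$,
$$\|Uz-x^*\|\le\|z-x^*\|,\qquad\|Uz-z\|^2\le\nu\big(\|z-x^*\|^2-\|Uz-x^*\|^2\big).$$
The identity is of class $0$, and $P_C$ is of class $1$. If $N$ is nonexpansive, then $(I+\nu N)/(1+\nu)$ is of class $\nu$.

**Algorithm A :** Choose $v^0\in\mathcal H_1$ and $\mu>0$. For $k\ge0$:

**Step I :** $w^k=J_kAv^k$.

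**Step II :** $\hat v^k=v^k+\mu A^*(\bar T_kw^k-Av^k)$.

**Step III :** $v^{k+1}=U\hat v^k$.

Its solution set is $\Omega_U={\rm Fix}(U)\cap A^{-1}(D)$. For $0\le s<q$ and $b\in\mathbb R$, define
$$\psi_s(b)=q-\nu b^2s-\frac{(\kappa-bs)^2}{q-s}=\min_{r\in\mathbb R}\big\{(q-s)r^2+2(\kappa-bs)r+q-\nu b^2s\big\}.\tag{3.2}$$
The second expression shows that $\psi_s(b)$ is concave in $s$. Note that $\psi_0\equiv(1-2\kappa)/q$.

Let $0\le s_1\le s_2$ with $s_2>0$. We call $(s_1,s_2)$ *admissible* (for $\kappa$ and $\nu$) if
$$s_2<q,\quad\text{and}\quad\psi_{s_1}(b)\ge0,\ \ \psi_{s_2}(b)\ge0\ \text{ for some }b>0.\tag{3.3}$$
Such a $b$ satisfies $(\kappa-bs_2)^2<q^2$, so $bs_2<1$. Allowing $b=0$ would not change (3.3), because $\psi_s'(0)>0$ for $s>0$ and $\psi_0$ is constant.

The following lemma serves both of our algorithms.

**Lemma 3.1.** *Let $(s_1,s_2)$ be admissible with constant $b$, and let Assumption III hold with this $b$. Suppose $s_1I\le M:=\mu AA^*\le s_2I$ and $Ax^*\in D$. Let $\{v^k\}$ be any sequence such that, with $w^k$ and $\hat v^k$ given by Steps I and II,*
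$$\delta_k:=\|\hat v^k-x^*\|^2-\|v^{k+1}-x^*\|^2\ge0,\qquad\|v^{k+1}-\hat v^k\|^2\le\nu\delta_k.\tag{3.4}$$
*Then $\lim\|v^k-x^*\|$ exists, $Av^k-w^k\to0$, $w^k-\bar T_kw^k\to0$ and $\delta_k\to0$.*

*Proof.* Put
$$a=Ax^*,\qquad n^k=Av^k-w^k,\qquad F^k=w^k-\bar T_kw^k,\qquad R^k=n^k+F^k,$$
so that $\hat v^k=v^k-\mu A^*R^k$. Let $\pi_k,\phi_k$ be as in Lemma 2.3. By Lemma 2.1, $\tau_k:=2\langle F^k,w^k-a\rangle-q\|F^k\|^2\ge0$. By (3.1),
$$2\langle Av^k-a,R^k\rangle=2\pi_k+\tau_k+q\|R^k\|^2+2\kappa\langle R^k,n^k\rangle+q\|n^k\|^2.\tag{3.5}$$
Write $v^{k+1}=\hat v^k+\nu c^k$, with $c^k=0$ if $\nu=0$. Then $\delta_k\ge\nu\|c^k\|^2$.

**Step 1: the energy.** Define
$$e_k=2\phi_k+b\|n^k\|^2,\qquad W_k=\|v^k-x^*\|^2-\mu e_k.$$
Since $2\pi_k+\|n^k\|^2+\|w^k-a\|^2=\|Av^k-a\|^2$, we have
$$W_k\ge\big(1-\max\{1,b\}s_2\big)\|v^k-x^*\|^2,\tag{3.6}$$
and the coefficient is positive.

The vector $A(v^{k+1}-v^k)$ equals both $(w^{k+1}-w^k)+(n^{k+1}-n^k)$ and $-MR^k+\nu Ac^k$. Hence (2.3) gives
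$$e_{k+1}-e_k\ge2b\langle n^k,-MR^k+\nu Ac^k\rangle-2\pi_k+b\|n^{k+1}-n^k\|^2.$$
Also,
$$\|v^k-x^*\|^2-\|v^{k+1}-x^*\|^2\ge2\mu\langle Av^k-a,R^k\rangle-\mu\langle MR^k,R^k\rangle+\nu\|c^k\|^2.$$
Add $\mu$ times the first inequality to the second, use (3.5), and complete the square in $c^k$. The terms $\pi_k$ cancel, and
$$W_k-W_{k+1}\ge\mu\mathcal Q_k+\mu b\|n^{k+1}-n^k\|^2+\nu\|c^k+b\mu A^*n^k\|^2,$$
where
$$\mathcal Q_k=\langle(qI-M)R^k,R^k\rangle+2\langle(\kappa I-bM)n^k,R^k\rangle+\langle(qI-\nu b^2M)n^k,n^k\rangle.$$
Put $\Lambda=(qI-M)^{-1}(\kappa I-bM)$. By the functional calculus,
$$\mathcal Q_k=\|(qI-M)^{1/2}(R^k+\Lambda n^k)\|^2+\langle\psi_M(b)n^k,n^k\rangle.$$
Concavity gives $\psi_s(b)\ge0$ on $[s_1,s_2]$, so the last term is nonnegative. Therefore $\{W_k\}$ decreases to a limit, $\{v^k\}$ is bounded by (3.6), and
$$R^k+\Lambda n^k\to0,\qquad n^{k+1}-n^k\to0,\qquad\nu(c^k+b\mu A^*n^k)\to0.\tag{3.7}$$

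**Step 2: the increments vanish.** By (3.7),
$$v^{k+1}-v^k=-\mu A^*(R^k+\nu bn^k)+o(1)=\mu A^*(\Lambda-\nu bI)n^k+o(1).$$
Since $n^{k+1}-n^k\to0$, the second differences of $\{v^k\}$ tend to $0$. For each fixed $m$ we thus have $m(v^{k+1}-v^k)=v^{k+m}-v^k+o(1)$. As $\{v^k\}$ is bounded and $m$ is arbitrary, $v^{k+1}-v^k\to0$. Consequently
$$A^*(R^k+\nu bn^k)\to0.\tag{3.8}$$

**Step 3: the residuals vanish.** We claim that $F^k+\ell n^k\to0$ for some $\ell>0$.

If $\kappa>1/2$, then $\psi_0<0$, so $s_1>0$ and $A^*$ is bounded below. Thus (3.8) gives the claim with $\ell=1+\nu b$.

If $\kappa\le1/2$, pair (3.8) with $2(v^k-x^*)$ to get
$$2\langle Av^k-a,R^k\rangle+2\nu b(\pi_k+\|n^k\|^2)\to0.$$
By (3.5) and $q\ge\kappa$, the left side is at least $\kappa\|R^k+n^k\|^2$. This gives the claim with $\ell=2$.

Pairing $F^k+\ell n^k$ with the bounded vectors $w^k-a$ yields
$$\tfrac12\big(\tau_k+q\|F^k\|^2\big)+\ell\pi_k\to0.$$
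Hence $F^k\to0$ and $\pi_k\to0$, and then $n^k\to0$. So $e_k\to0$ and $\lim\|v^k-x^*\|$ exists. Finally $\hat v^k-v^k\to0$, which gives $\delta_k\to0$. $\square$

**Theorem 3.2.** *Let $(s_1,s_2)$ be admissible with constant $b$, and let Assumption III hold with this $b$. Suppose that $s_1I\le\mu AA^*\le s_2I$, that $U$ is of class $\nu$, and that $\Omega_U\neq\emptyset$. Then in Algorithm A, $v^k\rightharpoonup\bar x\in\Omega_U$ and $w^k\rightharpoonup A\bar x$.*

*Proof.* Lemma 3.1 applies to each $x^*\in\Omega_U$. It gives $\hat v^k-v^k\to0$, and with (3.4) it gives $U\hat v^k-\hat v^k\to0$. Demiclosedness and Lemmas 2.1 and 2.3 place every weak cluster point of $\{v^k\}$ in $\Omega_U$. Apply Lemma 2.2. $\square$

We now show that admissibility is also necessary, even for linear data.

**Theorem 3.3.** *Suppose $(s_1,s_2)$ is not admissible. Then there is an instance of Algorithm A in dimension at most $4$ such that:*

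- *$s_1I\le\mu AA^*$ and $\mu\|A\|^2=s_2$;*
- *$Q=\mathcal H_2$, and $J_k$ is the orthogonal projection onto a fixed subspace, so (P) holds with an indicator function;*
- *$\bar T_k=T$ is a linear $\kappa$-strict pseudo-contraction, and $U$ is linear and of class $\nu$;*
- *$\Omega_U=\{0\}$, but $\|v^k\|\ge\|v^0\|>0$ for all $k$.*

*Proof.* Take $\mu=1$. If $s_2\ge q$, work in $\mathbb R$ with $A=\sqrt{s_2}$, $J_k=U=I$ and $T=(1-2/q)I$. Then $v^{k+1}=(1-2s_2/q)v^k$.

Now let $s_2<q$. In (3.3) we may let $b$ range over the compact interval $[0,1/s_2]$, so admissibility is a closed condition in $s_1$. Increasing $s_1$ slightly if necessary, we may assume $s_1>0$.

**Step 1: a separating vector.** The functions $\psi_{s_1},\psi_{s_2}$ are strictly concave quadratics with positive derivative at $0$. Their minimum therefore attains its maximum at some $b>0$, and this maximum is negative. Put $r_j=-(\kappa-bs_j)/(q-s_j)$. This is the minimizer in (3.2), and $\psi'_{s_j}(b)=-2s_j(r_j+\nu b)$. By optimality of $b$, there is a unit vector $n=(n_1,n_2)\in\mathbb R^2$ with
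$$\sum_jn_j^2s_j(r_j+\nu b)=0,\qquad\Gamma:=-\sum_jn_j^2\psi_{s_j}(b)>0.\tag{3.9}$$
Work in $\mathbb C^2$, with the real part of the Hermitian product as inner product. Let
$$A={\rm diag}(\sqrt{s_1},\sqrt{s_2}),\qquad R_0=(r_1n_1,r_2n_2),\qquad d_0=-\nu bAn.$$
From (3.2) and (3.9),
$$\Gamma=\|AR_0\|^2-\nu b^2\|An\|^2-q\|R_0\|^2-2\kappa\langle R_0,n\rangle-q.\tag{3.10}$$
By (3.9), the real vector $d_0-AR_0$ is orthogonal to $An$. So $d_0-AR_0=c\zeta$, where $c\in\mathbb R$ and $\zeta\in\mathbb R^2$ is a unit vector orthogonal to $An$.

**Step 2: a slowly rotating orbit.** Let $\xi=An/\|An\|^2$. Put $\varepsilon=\Gamma/2$ if $\nu>0$ and $\varepsilon=0$ if $\nu=0$. Define $h\in\mathbb R$ by
$$\|d_0\|^2-2\langle\xi,d_0\rangle-2h=\nu b^2\|An\|^2+\varepsilon.$$
For $t>0$ set
$$v=\xi+it\zeta,\qquad\chi=e^{-ic/t},\qquad d=\chi\,(d_0+ih\zeta/t),\qquad\hat v=\chi v-d,\qquad R=A^{-1}(v-\hat v).$$
Note that $d=0$ when $\nu=0$. As $t\to\infty$, we have $(\chi-1)v\to c\zeta$, $d\to d_0$, $R\to R_0$, and
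$$\|\hat v\|^2-\|v\|^2\to\nu b^2\|An\|^2+\varepsilon.\tag{3.11}$$

Let $K$ be the complex line orthogonal to $n$. The Hermitian product of $Av$ with $n$ is $1$, so $w:=P_KAv=Av-n$. Put $F=R-n$. We have $\langle n,w\rangle=0$ and
$$2\langle Av,R\rangle=\|v\|^2-\|\hat v\|^2+\|AR\|^2.$$
Hence (3.1), (3.10) and (3.11) give
$$2\langle F,w\rangle-q\|F\|^2\to\Gamma-\varepsilon>0.$$
If $\nu>0$, then (3.11) also gives $\|\hat v\|^2-\|\hat v+d\|^2-\|d\|^2/\nu\to\varepsilon>0$. Fix $t$ so large that these quantities are positive. Equivalently,
$$\|w-qF\|<\|w\|,\qquad\text{and, if }\nu>0,\qquad\|\hat v+(1+1/\nu)d\|<\|\hat v\|.$$

**Step 3: the mappings.** Choose complex-linear maps $N,N'$ of rank at most one and norm less than $1$, with $Nw=w-qF$ and, if $\nu>0$, $N'\hat v=\hat v+(1+1/\nu)d$. Define
$$T=I-\frac{I-N}q,\qquad U=\frac{I+\nu N'}{1+\nu},$$
with $U=I$ if $\nu=0$. Then $T$ satisfies (2.1), ${\rm Fix}(T)=\{0\}$, and $U$ is of class $\nu$. Moreover $Tw=w-F$ and $U\hat v=\hat v+d=\chi v$.

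With $J_k=P_K$, one iteration therefore maps $v$ to $\chi v$. All the maps are complex-linear, so $v^k=\chi^kv$, where $|\chi|=1$. $\square$

In the main cases the criterion can be solved explicitly.

**Corollary 3.4.** *Let $s>0$ and $0\le\varrho\le1$.*

*(i) If $\kappa\le1/2$, or $\nu\ge1$, or $\varrho=1$, then $(\varrho s,s)$ is admissible if and only if $s<q$ and*
$$(\nu-1)\,qs\le\nu(1-2\kappa).\tag{3.12}$$
*One may then take $b=\kappa/(s+\nu(q-s))$.*

*(ii) If $\nu=0$, then $(\varrho s,s)$ is admissible if and only if $s<q$ and*
$$\kappa(1-\varrho)\le\sqrt{q(q-\varrho s)}+\varrho\sqrt{q(q-s)}.\tag{3.13}$$
*For $\varrho>0$, such an $s$ exists if and only if $\kappa<(1+\varrho)/2$.*

*Proof.* (i) The function $\psi_s$ is largest at the stated $b$, with value $q-\nu\kappa^2/(s+\nu(q-s))$. This value is nonnegative exactly when (3.12) holds. That settles necessity, and sufficiency for $\varrho=1$. If $\kappa\le1/2$, then $\psi_0\ge0$, and concavity in $s$ gives $\psi_{\varrho s}(b)\ge0$. If $\nu\ge1$, then (3.12) forces $\kappa\le1/2$.

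(ii) For $\varrho=0$, both conditions reduce to $s<q$ and $\kappa\le q$. For $\varrho>0$, the inequality $\psi_{s_j}(b)\ge0$ confines $b$ to the interval with endpoints $\big(\kappa\pm\sqrt{q(q-s_j)}\big)/s_j$. The right endpoint is positive and decreases with $s_j$. So the two intervals share a positive point exactly when the left endpoint for $\varrho s$ is at most the right endpoint for $s$. This is (3.13). Its right side decreases strictly in $s$ from $q(1+\varrho)$, which gives the last claim. $\square$

Item 2 of the introduction is part (ii). In item 1, sufficiency is part (i) with $\nu=1$. Necessity follows from Theorem 3.3 with $\nu=0$ and $s_1=0$, that is, with $C=\mathcal H_1$. For item 3, take $\varrho=1$, $\kappa=3/5$ and $\nu=1/4$. The exact range is then $1/6\le s<2/5$.

For $\kappa<1/2$ and averaged $U$, the strict form of (3.12) is the condition under which [7, Theorem 3.6(iii)] excludes fixed points of the iteration outside $\Omega_U$. Theorem 3.2 shows that in case (P), with $s<q$, it also yields convergence.

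Theorem 3.2 has a consequence for general monotone inclusions.

**Corollary 3.5.** *Let $\varphi$ be proper, convex and lower semicontinuous on a Hilbert space, let $B$ be $c$-cocoercive, and let $\partial\varphi+B$ have a zero. Take $\alpha>2c$, and put $q=2c/\alpha$, $\kappa=1-q$. Let $M$ be self-adjoint with $0<\varrho sI\le M\le sI$, and iterate*
$$w^k={\rm prox}_{\alpha\varphi}\,y^k,\qquad y^{k+1}=y^k-M(y^k-w^k+\alpha Bw^k).$$
*If $s<q$ and (3.13) holds, then $\{w^k\}$ converges weakly to a zero of $\partial\varphi+B$. Such an $s$ exists if and only if $\alpha(1-\varrho)<4c$.*

*Proof.* Let $w^*$ be a zero. Apply Theorem 3.2 with $\mu=1$, $A=M^{1/2}$, $U=I$, $T=I-\alpha(B-Bw^*)$, the function $\varphi+\langle Bw^*,\cdot\rangle$, and $v^k=A^{-1}(y^k+\alpha Bw^*)$. The set $D$ contains $w^*$ and consists of zeros of $\partial\varphi+B$. The last claim is Corollary 3.4(ii). $\square$

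The composition rules of [6] cover $M=sI$ and $\alpha<4c$. Corollary 3.5 allows a preconditioner that does not enter the proximal mapping, and it replaces $4c$ by $4c/(1-\varrho)$.

### 3.2 A Linesearch Algorithm

We now turn to Algorithm I of [5]. Let $f$ satisfy Assumption I, let $G$ satisfy Assumption II, and let the $S_i:C\to C$ be $L$-strict pseudo-contractions, $0\le L<1$.

**Algorithm B : Initialization.** Choose $x^0\in C$, $\mu>0$, $\eta,\theta\in(0,1)$, $\alpha_k\ge\alpha>0$, and
$$\rho_k\in[\rho',\rho'']\subset(0,\infty),\qquad\gamma_k\in[\gamma',\gamma]\subset(0,2),\qquad\beta_k\in[\beta,\beta']\subset(L,1).$$

**Step I :** Compute $y^k={\rm argmin}_{y\in C}\{f(x^k,y)+\frac1{2\rho_k}\|y-x^k\|^2\}$. If $y^k=x^k$, put $u^k=x^k$ and $\ell_k=0$, and go to Step III.

**Step II :** Let $\eta_k$ be the first of $\eta,\eta^2,\dots$ for which $z^k=x^k+\eta_k(y^k-x^k)$ satisfies
$$f(z^k,x^k)-f(z^k,y^k)\ge\frac\theta{2\rho_k}\|x^k-y^k\|^2.\tag{3.14}$$
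Take a subgradient $t^k$ of $f(z^k,\cdot)$ at $x^k$, and put
$$\sigma_k=f(z^k,x^k)/\|t^k\|^2,\qquad\ell_k=\sigma_k\|t^k\|,\qquad u^k=P_C(x^k-\gamma_k\sigma_kt^k).$$

**Step III :** Put
$$v^k=\beta_ku^k+(1-\beta_k)\bar S_ku^k,\qquad w^k=T^G_{\alpha_k}Av^k,\qquad x^{k+1}=P_C\big(v^k+\mu A^*(\bar T_kw^k-Av^k)\big).$$

The next lemma is standard [4, 16]. We include a proof for completeness.

**Lemma 3.6.** *Steps I and II are well defined. For $x^*\in S_{\rm EP}(C,f)$,*
$$\|u^k-x^k\|\le\gamma_k\ell_k,\qquad\|u^k-x^*\|^2\le\|x^k-x^*\|^2-\gamma_k(2-\gamma_k)\ell_k^2.$$
*If $\{x^k\}$ is bounded and $\ell_k\to0$, then its weak cluster points lie in $S_{\rm EP}(C,f)$.*

*Proof.* Optimality of $y^k$ gives
$$f(x^k,y)-f(x^k,y^k)\ge\rho_k^{-1}\langle x^k-y^k,y-y^k\rangle\qquad\forall y\in C.\tag{3.15}$$
In particular $-f(x^k,y^k)\ge\rho_k^{-1}\|x^k-y^k\|^2$, so the search stops by continuity. Convexity and $f(z^k,z^k)=0$ give
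$$f(z^k,x^k)\ge\eta_k\big[f(z^k,x^k)-f(z^k,y^k)\big]\ge\frac{\theta\eta_k}{2\rho_k}\|x^k-y^k\|^2>0.\tag{3.16}$$
Thus $x^k$ does not minimize $f(z^k,\cdot)$, and $t^k\ne0$. Since $f(z^k,x^*)\le0$, we have $\langle t^k,x^k-x^*\rangle\ge f(z^k,x^k)$. Both estimates now follow from nonexpansiveness of $P_C$.

Let $\{x^k\}$ be bounded and $\ell_k\to0$. By weak continuity, $f$ is bounded on bounded sets, and hence so are its subgradients in the second variable. So $\{y^k\}$, $\{z^k\}$ and $\{t^k\}$ are bounded. Then $f(z^k,x^k)=\ell_k\|t^k\|\to0$, and (3.16) gives $\eta_k\|x^k-y^k\|^2\to0$.

Suppose that along a subsequence $\|x^k-y^k\|\ge\delta>0$, $x^k\rightharpoonup\bar x$ and $y^k\rightharpoonup\bar y$. Then $\eta_k\to0$, so the last rejected trial points $\tilde z^k$ converge weakly to $\bar x$. They satisfy
$$f(\tilde z^k,x^k)-f(\tilde z^k,y^k)<-\tfrac\theta2f(x^k,y^k).$$
In the limit, $-f(\bar x,\bar y)\le-\frac\theta2f(\bar x,\bar y)$. This contradicts $-f(\bar x,\bar y)\ge\delta^2/\rho''$. Hence $x^k-y^k\to0$, and we may pass to the limit in (3.15). $\square$

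**Theorem 3.7.** *Let the set $\Omega$ in (1.1) be nonempty, let $s=\mu\|A\|^2$ satisfy (1.4), and let $(1-\kappa)\alpha_{k+1}\ge\kappa\alpha_k$ for all $k$. Then in Algorithm B the sequences $\{x^k\},\{u^k\},\{v^k\}$ converge weakly to the same point $\bar x\in\Omega$, and $w^k\rightharpoonup A\bar x$.*

Since (1.4) forces $\kappa<1/2$, every nondecreasing sequence $\{\alpha_k\}$ is allowed.

*Proof.* Put $\nu=1+\omega$. Then (1.4) says that $s<q$ and (3.12) holds. By Corollary 3.4(i), $(0,s)$ is admissible with $b=\kappa/(s+\nu(q-s))\le\kappa/q$. So case (M) of Assumption III holds.

Fix $x^*\in\Omega$, and follow the three moves $\hat v^k\to x^{k+1}\to u^{k+1}\to v^{k+1}$. Let $D_1,D_2,D_3$ be the decreases of $\|\cdot-x^*\|^2$ in these moves. The projection inequality, Lemma 3.6 and Lemma 2.1 give
$$D_1\ge\|x^{k+1}-\hat v^k\|^2,$$
$$D_2\ge\gamma_{k+1}(2-\gamma_{k+1})\ell_{k+1}^2\ge\frac{2-\gamma}\gamma\|u^{k+1}-x^{k+1}\|^2,$$
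$$D_3\ge(1-\beta_{k+1})(\beta_{k+1}-L)\|u^{k+1}-\bar S_{k+1}u^{k+1}\|^2\ge\frac{\beta-L}{1-\beta}\|v^{k+1}-u^{k+1}\|^2.$$
By the Cauchy–Schwarz inequality, $\|v^{k+1}-\hat v^k\|^2\le(1+\omega)(D_1+D_2+D_3)$. This is (3.4).

By Lemma 3.1, $\lim\|v^k-x^*\|$ exists, $Av^k-w^k\to0$, $w^k-\bar T_kw^k\to0$, and $D_1+D_2+D_3\to0$. Hence $\ell_k$, $u^k-\bar S_ku^k$, $u^k-x^k$ and $v^k-u^k$ all tend to $0$. Lemmas 2.1, 2.3 and 3.6 place every weak cluster point of $\{v^k\}$ in $\Omega$, and Lemma 2.2 completes the proof. $\square$

**Theorem 3.8.** *Let $\gamma_k\equiv\gamma$, $\beta_k\equiv\beta$ and $\rho_k\equiv\rho$, and let $s>0$ violate (1.4). Then there is an instance of Algorithm B in dimension at most $2$, with $\mu\|A\|^2=s$ and $G(x,y)=\varphi(y)-\varphi(x)$ for a finite convex $\varphi$, such that $\Omega=\{0\}$ and $\|x^k\|\ge1$ for all $k$.*

*Proof.* Take $A=I$, $\mu=s$, $Q=\mathcal H_2$, $x^0=1$, and single mappings $S$ and $T$. If $s\ge q$, use $C=\mathbb R$, $f=G=0$, $S=I$ and $T=(1-2/q)I$.

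Otherwise $(\nu-1)qs>\nu(1-2\kappa)$, where $\nu=1+\omega$. We work in $\mathbb C$ with $C=\{{\rm Im}\,x\ge0\}$ and arrange that $x^1=x^0$.

For real $a$, the projection of $x$ onto the line $\mathbb Rx(1+ia)$ is $x/(1-ia)$. For $0<\lambda<2$ and small $\epsilon>0$, put
$$a_\lambda=\frac\epsilon{2-\lambda},\qquad m_\lambda=1+\lambda\Big(\frac1{1-ia_\lambda}-1\Big).$$
Direct computation gives
$$m_\lambda=1+\frac{i\lambda\epsilon}{2-\lambda}+O(\epsilon^2),\qquad|m_\lambda|^2=1-\frac{\lambda\epsilon^2}{2-\lambda}+O(\epsilon^4).\tag{3.17}$$

**The linesearch step.** Let $f(x,y)=\langle-icx,y-x\rangle$ with $c=a_\gamma/(\eta\rho)$. This bifunction is monotone, and $y^0=1+i\rho c$. On the segment $[x^0,y^0]$, the left side of (3.14) equals $|x^0-y^0|^2/\rho$. So the first trial point $z^0=1+ia_\gamma$ is accepted. Since $t^0=-icz^0$ is orthogonal to $z^0$, the point $x^0-\sigma_0t^0$ is the projection of $1$ onto $\mathbb Rz^0$. Hence $u:=u^0=m_\gamma$.

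**The Mann step.** Let $\lambda=2(1-\beta)/(1-L)$, so that $\lambda/(2-\lambda)=(1-\beta)/(\beta-L)$. Let $H$ be the closed half-plane that is bounded by $\mathbb Ru(1+ia_\lambda)$ and contains $-1$. Put
$$S=I+\frac2{1-L}(P_H-I).$$
This is an $L$-strict pseudo-contraction fixing $0$. For small $\epsilon$ it does not decrease imaginary parts, so it maps $C$ into $C$. As $u\notin H$, we get $v:=v^0=m_\gamma m_\lambda$. By (3.17),
$$v=1+i\omega\epsilon+O(\epsilon^2),\qquad|v|^2=1-\omega\epsilon^2+O(\epsilon^4).$$

**The split step.** Put $\hat v=1-i\epsilon$ and $R=(v-\hat v)/s=i\nu\epsilon/s+O(\epsilon^2)$. Then
$$2s\langle v,R\rangle=|v|^2-|\hat v|^2+s^2|R|^2=\nu(\nu-1)\epsilon^2+O(\epsilon^3).$$
Let $a=\kappa\nu\epsilon/(qs)$, $K=\mathbb Rv(1+ia)$ and $\varphi=\alpha^{-1}{\rm dist}(\cdot,K)$. Since ${\rm dist}(v,K)\le1$, we have $w:=T^G_{\alpha_k}v=P_Kv$ for every $k$. Thus $n:=v-w$ is orthogonal to $w$, and $n=-\kappa R/q+O(\epsilon^2)$. With $F=R-n$, identity (3.1) gives
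$$2\langle F,w\rangle-q|F|^2=\frac{\nu\epsilon^2}{qs^2}\big[(\nu-1)qs-\nu(1-2\kappa)\big]+O(\epsilon^3).$$
This is positive for small $\epsilon$. Therefore multiplication by $1-F/w$ is a $\kappa$-strict pseudo-contraction $T$ with ${\rm Fix}(T)=\{0\}$, and $\Omega=\{0\}$. Finally,
$$x^1=P_C(v-sR)=P_C(1-i\epsilon)=1.$$
Hence $x^k=1$ for all $k$. $\square$

**Remark 3.9.** Take $L=\kappa=0.45$, $\beta=1/2$, $\gamma=1$ and $\|A\|=1$. These values are permitted in [5, Theorem 3.2], together with any $\mu\in(0,1)$. Here $\omega=11$, and (1.4) reads $\mu\le24/121$. For every larger $\mu$, Theorem 3.8 gives a counterexample. For $\kappa\ge1/2$, no step size is valid for all data.

**Remark 3.10.** In Theorem 3.7, (B2) cannot be weakened to monotonicity. Let $s>(1-2\kappa)/q$, and take $C=Q=\mathbb C$, $A=S=I$, $f=0$, $\mu=s$ and $\alpha_k=1$. Let $G(x,y)=\langle-iax,y-x\rangle$ with $a=\kappa\epsilon/(qs)$; this bifunction is monotone. At $v=1$ its resolvent is $w=1/(1-ia)$, and $n=1-w$ is orthogonal to $w$. Put $R=(1-e^{-i\epsilon})/s$ and $F=R-n$. By (3.1),
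$$2\langle F,w\rangle-q|F|^2=\Big(s-\frac{1-2\kappa}q\Big)\frac{\epsilon^2}{s^2}+O(\epsilon^3)>0$$
for small $\epsilon$. With $T=(1-F/w)I$ and $x^0=1$, the algorithm gives $x^k=e^{-ik\epsilon}$, which does not converge. So for merely monotone $G$, no step size above the bound in (1.3) is valid.
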